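\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tW}{\widetilde W}

\begin{document}

\title{Global boundary sampled-data stabilization for Lipschitz semilinear parabolic equations: the sharp worst-case sampling order in dimensions $d\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
This work determines how fast one must sample in order to stabilize globally, from the boundary, every equation $y_t=\Delta y+f(x,y)$ with $|f_y|\le L$ in a smooth bounded domain of $\R^d$, $d\ge3$. For large $L$, every sampling period $T\le cL^{-4/3}$ admits a finite dimensional state feedback, nonlinear and possibly discontinuous, which gives global exponential stability. For every $T\ge CL^{-4/3}$ there is such a nonlinearity, depending on $T$, for which no sampled-data control, even on the whole boundary, prevents exponential growth from a half-space of initial data. In the plane the same holds with $CL^{-1}$ in place of $CL^{-4/3}$. On a ball of dimension $d\ge2$, one smooth globally Lipschitz nonlinearity has this property for all large $T$. Thus the known local stabilizability for arbitrary sampling periods has no global counterpart in several space dimensions.
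\end{abstract}

\noindent{\bf Keywords:} Semilinear parabolic equations; sampled-data control; global boundary stabilization; pathological sampling; Carleman estimate

\section{Introduction}
In this work, we ask for which sampling periods an equilibrium of the parabolic equation
\begin{equation}\label{eq}
\left\{\begin{array}{l}
y_t=\Delta y+f(x,y)\quad\mbox{in }(0,\infty)\times\Omega,\\
y=u\ \mbox{ on }(0,\infty)\times\Gamma_1,\qquad y=0\ \mbox{ on }(0,\infty)\times\Gamma_2,\\
y(0)=y_0\in L^2(\Omega)
\end{array}\right.
\end{equation}
can be stabilized globally. Here $\Omega\subset\R^d$, $d\ge2$, is a bounded connected domain with $C^\infty$ boundary, $\Gamma_1$ is a nonempty open part of $\partial\Omega$, and $\Gamma_2=\partial\Omega\setminus\Gamma_1$ may be empty. The control is held constant over intervals of length $T>0$:
\begin{equation}\label{zoh}
u(t)=u_i\in L^2(\Gamma_1)\quad\mbox{for }t\in[iT,(i+1)T),\quad i=0,1,2,\dots
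\end{equation}
The nonlinearity is real, does not depend on time, and satisfies
$$(H_L)\qquad f,f_y\in C(\bar\Omega\times\R),\qquad |f_y|\le L.$$

Continuous-time boundary feedbacks for linear parabolic equations go back to R. Triggiani \cite{Tr}. Explicit finite dimensional ones, which also stabilize semilinear equations locally, are due to V. Barbu \cite{Ba} and I. Munteanu \cite{Mu}. Globally Lipschitz equations are globally null controllable when the control may vary freely in time \cite{FI}. Observer-based controllers for them on multidimensional domains are studied in \cite{LZHP}.

For sampled-data controls, most results show that a continuous-time design survives sufficiently fast sampling; see \cite{LRT,KK} for linear systems and \cite{FB,SF,KM} for systems with Lipschitz or sector bounded nonlinearities. An arbitrary period was reached in \cite{LLW} for linear heat equations. H. Liu \cite{Liu} then gave, for every $T>0$ and in every dimension, an explicit boundary feedback which stabilizes the linearization of (\ref{eq}) globally and (\ref{eq}) itself locally. The classical pathological periods \cite{KHN} do not occur there, since the linearized operator is self-adjoint and has no oscillating modes. This leaves a basic question. Is fast sampling needed at all for the global stabilization of (\ref{eq}), and if so, how fast must it be? We are not aware of any earlier necessary condition on $T$ for this equation.

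We obtain three results. Firstly, under $(H_L)$, the condition $T\le c(1+L+\rho)^{-4/3}$ is sufficient for global stabilization at the exponential rate $\rho$ by a finite dimensional state feedback (Theorem \ref{thpos}). Secondly, on a ball there is a smooth globally Lipschitz $f$ for which global stabilization is impossible for \emph{all} large $T$ (Theorem \ref{thball}). Lastly, on every domain and for every $T>0$, it is impossible for some $f$ with Lipschitz constant at most $C(1+T^{-3/4})$ if $d\ge3$, and at most $C(1+T^{-1})$ if $d=2$ (Theorem \ref{thsharp}). The two negative results concern all controls (\ref{zoh}), of any size and dimension, with $\Gamma_1=\partial\Omega$.

Let $T^*(L)$ be the supremum of the periods for which every equilibrium of every equation satisfying $(H_L)$ is globally exponentially stabilizable. It follows that, for large $L$,
\begin{equation}\label{main}
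cL^{-4/3}\le T^*(L)\le CL^{-4/3}\qquad\mbox{if }d\ge3,
\end{equation}
with $c,C>0$ depending only on $\Omega$ and $\Gamma_1$. For $d=2$ we obtain only $cL^{-4/3}\le T^*(L)\le CL^{-1}$, and we do not know the true order. Our feedback depends on $f$ and, unlike that of \cite{Liu}, is not explicit and may be discontinuous. Our counterexamples depend on $x$, and those of Theorem \ref{thsharp} also depend on $T$.

The sufficient condition rests on a Carleman estimate of the type in \cite{FI}, in which only the time averages of the flux are observed. As in \cite{FZ}, its parameter $s$ is of order $L^{2/3}$, and we show that averaging is harmless when $Ts^2$ is small. We then use weak observability as in \cite{TWX}, and a value function as in \cite{KT}. For the necessary condition, we observe that a time-independent term close to $b(x)|y|$ dominates a time-periodic potential wherever the adjoint state keeps the sign of $b$. This restores the oscillations that the linearization lacks. The exponent $4/3$ comes from solutions of Meshkov's type \cite{Me}, which were used for observability constants in \cite{DZZ}. To obtain real ones, we borrow from Filonov and Krymskii \cite{FK} the use of transversal frequencies and of a Dirichlet correction near the nodal set. We combine this with a boundary layer which cancels all the sampled fluxes exactly.

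The paper is arranged as follows. Section 2 treats linear equations with bounded potentials, and Section 3 constructs the global feedback. Section 4 gives the obstruction and the example on the ball. Section 5 proves the upper bounds on $T^*(L)$.

\section{Stabilization of the linearized equations}
\subsection{Notations and well-posedness}
The norms and inner products of $L^2(\Omega)$ and $L^2(\Gamma_1)$ are $\|\cdot\|,\langle\cdot,\cdot\rangle$ and $|\cdot|_0,\langle\cdot,\cdot\rangle_0$. The norms of $L^2(\R\times\Omega)$ and $L^2(\R\times\Gamma_1)$ are $\|\cdot\|_Q$ and $|\cdot|_S$. We write $\partial_n$ for the outward normal derivative and $\ii=\sqrt{-1}$. Constants $c,C$ depend only on $\Omega,\Gamma_1$, while constants $K$ may also depend on $L,\rho,T$.

Let $\mathcal D:L^2(\Gamma_1)\to L^2(\Omega)$ be the harmonic extension with zero data on $\Gamma_2$, and let $e^{t\Delta}$ be the Dirichlet heat semigroup. The solution of (\ref{eq})--(\ref{zoh}) is defined on $[iT,(i+1)T]$ by
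$$y(t)=\mathcal Du_i+e^{(t-iT)\Delta}(y(iT)-\mathcal Du_i)+\int_{iT}^te^{(t-s)\Delta}f(\cdot,y(s))\,ds.$$
By the contraction principle and Gronwall's inequality, it exists uniquely in $C([0,\infty);L^2(\Omega))$, and on bounded time intervals it is Lipschitz in $y_0$ and the $u_i$. For $\varphi\in H^1(0,\tau;L^2)\cap L^2(0,\tau;H^2\cap H^1_0)$ it satisfies
\begin{equation}\label{dual}
\langle y,\varphi\rangle\Big|_0^\tau=\int_0^\tau\Big(\langle y,\varphi_t+\Delta\varphi\rangle+\langle f(\cdot,y),\varphi\rangle-\langle u,\partial_n\varphi\rangle_0\Big)dt.
\end{equation}
The same holds when $f$ is replaced by $a(t,x)y$ with $a\in L^\infty$.

\subsection{A Carleman estimate with sampled observation}
There is $\eta_0\in C^\infty(\bar\Omega)$ with $\nabla\eta_0\ne0$ on $\bar\Omega$ and $\partial_n\eta_0<0$ on $\Gamma_2$. This is \cite[Lemma 1.1]{FI}, applied in a domain obtained by enlarging $\Omega$ across $\Gamma_1$. Put $\eta=e^{\lambda\eta_0}$ and $\gamma=2\lambda\eta\sup|\eta_0''|$, where $''$ denotes the Hessian. Since $\eta''=\lambda\eta(\lambda\nabla\eta_0\otimes\nabla\eta_0+\eta_0'')$, we can fix $\lambda$ so large that
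\begin{equation}\label{convex}
2\eta''+\gamma I\ge0,\qquad 2\eta''(\nabla\eta,\nabla\eta)-\gamma|\nabla\eta|^2>0\quad\mbox{on }\bar\Omega.
\end{equation}
Let $P_s=e^{s\eta}(\partial_t+\Delta)e^{-s\eta}$. Let $\Pi$ be the orthogonal projection which replaces a function by its time average on each interval $[iT,(i+1)T)$, $i\in\mathbb Z$.

\begin{lemma}\label{carleman}
There are $s_0\ge1$ and $c_0\in(0,1)$, depending only on $\Omega,\Gamma_1$, such that, if $s\ge s_0$ and $Ts^2\le c_0$, then every $v\in H^1(\R;L^2)\cap L^2(\R;H^2\cap H^1_0)$ satisfies
$$s^{3/2}\|v\|_Q+s^{1/2}|\partial_nv|_S\le C\|P_sv\|_Q+Cs^{1/2}|\Pi\partial_nv|_S.$$
\end{lemma}
\begin{proof}
Write $P_s=P^++P^-$, where $P^+=\Delta+s^2|\nabla\eta|^2$ and $P^-=\partial_t-2s\nabla\eta\cdot\nabla-s\Delta\eta$. Since $\eta$ does not depend on $t$, $P^+v$ is orthogonal to $v_t$. Integration by parts gives
\begin{align*}
\iint P^+v\,(P^-v-s\gamma v)&=s\iint(2\eta''+\gamma I)(\nabla v,\nabla v)\\
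&\quad+s^3\iint\big(2\eta''(\nabla\eta,\nabla\eta)-\gamma|\nabla\eta|^2\big)v^2\\
&\quad-\frac s2\iint(\Delta^2\eta+\Delta\gamma)v^2-s\int_\R\int_{\partial\Omega}\partial_n\eta\,|\partial_nv|^2.
\end{align*}
The left side is at most $\frac12\|P_sv-s\gamma v\|_Q^2$. By (\ref{convex}), for large $s$,
\begin{equation}\label{car1}
s^{3/2}\|v\|_Q\le C\|P_sv\|_Q+Cs^{1/2}|\partial_nv|_S.
\end{equation}

Let $M\ge1$ and split $v=v^\flat+v^\sharp$, where $v^\flat$ contains the time frequencies of modulus at most $Ms^2$. This orthogonal splitting commutes with $P_s$ and $\partial_n$. Put $X=\|v^\sharp_t+\Delta v^\sharp\|_Q$. Then $X^2=\|v^\sharp_t\|_Q^2+\|\Delta v^\sharp\|_Q^2$, so that
$$\|v^\sharp\|_Q\le \frac{X}{Ms^2},\qquad \|\nabla v^\sharp\|_Q\le\frac{X}{\sqrt M s}.$$
Hence $X\le\|P_sv\|_Q+CM^{-1/2}X$, and we fix $M$ such that $X\le2\|P_sv\|_Q$. The trace inequality yields
$$|\partial_nv^\sharp|_S^2\le C\|\nabla v^\sharp\|_Q\|\Delta v^\sharp\|_Q\le Cs^{-1}\|P_sv\|_Q^2.$$
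Poincar\'e's inequality on the sampling intervals gives
$$|(I-\Pi)\partial_nv^\flat|_S\le T|\partial_t\partial_nv^\flat|_S\le TMs^2|\partial_nv|_S.$$
With $c_0=1/(2M)$ we get $|\partial_nv|_S\le2|\Pi\partial_nv|_S+Cs^{-1/2}\|P_sv\|_Q$. This and (\ref{car1}) prove the lemma.
\end{proof}

\subsection{Decay for equations with bounded potentials}
\begin{theorem}\label{thlin}
There is $c_1=c_1(\Omega,\Gamma_1)>0$ with the following property. Let $L,\rho>0$ and
\begin{equation}\label{small}
T\le c_1(1+L+\rho)^{-4/3}.
\end{equation}
Then there are $N\in\mathbb N$, $K_0>0$ and a finite dimensional space $U\subset C_c^\infty(\Gamma_1)$ such that, for every measurable $a$ with $|a|\le L$ and every $y_0\in L^2(\Omega)$, some $u\in U^N$ and the corresponding solution of (\ref{eq}) with $f=a(t,x)y$ satisfy
$$|u|:=\Big(\sum_{i<N}|u_i|_0^2\Big)^{1/2}\le K_0\|y_0\|,\qquad \|y(NT)\|\le e^{-(\rho+1)NT}\|y_0\|.$$
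\end{theorem}
\begin{proof}
Let $\tau=NT\ge8$. Let $\varphi$ solve $\varphi_t+\Delta\varphi+a\varphi=0$ on $(0,\tau)$ with zero boundary values, $\varphi(\tau)\in H^1_0$ and $\|\varphi(\tau)\|=1$. Until $N$ is fixed, the constants $K$ are independent of $\tau,a,\varphi$. Energy and smoothing estimates give
\begin{equation}\label{energy}
\|\varphi(t)\|\le e^{L(t'-t)}\|\varphi(t')\|\ \ (t\le t'),\qquad\|\varphi\|_{L^2(0,\tau-1;H^2)}\le Ke^{(L+1)\tau}.
\end{equation}
Set $\mu=3L+2\rho+6$, $m_0=e^{-\mu(\tau/2-2)}$ and $m(t)=(e^{-\mu|t-\tau/2|}-m_0)_+$. Take $s=(C_1\mu)^{2/3}$, with $C_1$ large, and $c_1$ so small that (\ref{small}) implies $Ts^2\le c_0$. Then $\mu T\le1/C_1$.

Let $\bar m=m(iT)$ on $[iT,(i+1)T)$. Both $m$ and $\bar m$ are supported in $[2,\tau-1]$. Since $\log(m+m_0)$ is $\mu$-Lipschitz,
$$|m'|\le\mu(m+m_0),\qquad|m-\bar m|\le2\mu T(m+m_0).$$
For $v=me^{s\eta}\varphi$ we have $P_sv=(m'-am)e^{s\eta}\varphi$, and therefore
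\begin{align*}
\|P_sv\|_Q&\le2\mu\|v\|_Q+Km_0e^{(L+1)\tau},\\
|\Pi\partial_nv|_S&\le K|\bar m\Pi\partial_n\varphi|_S+2\mu T|\partial_nv|_S+Km_0e^{(L+1)\tau}.
\end{align*}
For $C_1=C_1(\Omega,\Gamma_1)$ large, the terms in $v$ on the right are absorbed in Lemma \ref{carleman}. Also $\|v\|_Q\ge K^{-1}e^{-L\tau/2}\|\varphi(0)\|$, by (\ref{energy}) on $[\tau/2,\tau/2+1]$. Writing $g_i=\int_{iT}^{(i+1)T}\partial_n\varphi\,dt$, we obtain
$$\|\varphi(0)\|\le Ke^{L\tau/2}\Big(\sum_{(i+1)T\le\tau-1}|g_i|_0^2\Big)^{1/2}+Ke^{-(\rho+2)\tau}.$$
Fix $N$ such that $Ke^{-\tau}\le1/2$. The $g_i$ in this sum are bounded in $H^{1/2}(\partial\Omega)$ by (\ref{energy}), so they lie in a compact subset of $L^2(\Gamma_1)$ independent of $a,\varphi$. We may thus choose $U$, with orthogonal projection $\Pi_U$, such that
\begin{equation}\label{weak}
\|\varphi(0)\|\le K_0\Big(\sum_{i<N}|\Pi_Ug_i|_0^2\Big)^{1/2}+e^{-(\rho+1)\tau}.
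\end{equation}

Let $\|y_0\|=1$. The states $y(\tau)$ reached with $u\in U^N$, $|u|\le K_0$, form a compact convex set. Suppose it misses the closed ball of radius $e^{-(\rho+1)\tau}$ about $0$. By separation and density, there is a unit vector $\varphi(\tau)\in H^1_0$ with $\langle y(\tau),\varphi(\tau)\rangle>e^{-(\rho+1)\tau}$ for all these $u$. By (\ref{dual}), the left side equals $\langle y_0,\varphi(0)\rangle-\sum_i\langle u_i,g_i\rangle_0$. Minimizing over $u$ contradicts (\ref{weak}).
\end{proof}

\section{Global stabilization of the nonlinear equation}
By an equilibrium we mean $y_e\in C^2(\bar\Omega)$ with $\Delta y_e+f(x,y_e)=0$ in $\Omega$ and $y_e=0$ on $\Gamma_2$.

\begin{theorem}\label{thpos}
Assume $(H_L)$ and (\ref{small}). Let $y_e$ be an equilibrium and let $U$ be as in Theorem \ref{thlin}. There is a Borel map $F:L^2(\Omega)\to U$, with $|F(y)|_0\le K\|y\|$, such that for every $y_0\in L^2(\Omega)$ the solution of (\ref{eq})--(\ref{zoh}) with
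$$u_i=y_e|_{\Gamma_1}+F(y(iT)-y_e)$$
satisfies $\|y(t)-y_e\|\le Ke^{-\rho t}\|y_0-y_e\|$ for all $t\ge0$.
\end{theorem}
\begin{proof}
After subtracting $y_e$, we may assume that $y_e=0$ and $f(x,0)=0$.

{\bf Step 1. Approaching a given trajectory.} Let $\tilde y$ be a solution with data $\tilde y_0$ and $\tilde u_i\in U$. Let $\mathcal K$ be the closed ball of radius $K_0\|y_0-\tilde y_0\|$ in $U^N$. For $u\in\mathcal K$, let $y^u$ be the solution with data $y_0$ and $\tilde u+u$. Then $y^u-\tilde y$ solves the linear equation with control $u$ and potential
$$a_u=\int_0^1f_y(x,\tilde y+\theta(y^u-\tilde y))\,d\theta,\qquad|a_u|\le L.$$
Let $\mathcal F(u)$ be the set of controls in $\mathcal K$ which, for the potential $a_u$, steer $y_0-\tilde y_0$ to a state of norm at most $e^{-(\rho+1)NT}\|y_0-\tilde y_0\|$ at time $NT$. It is convex, and nonempty by Theorem \ref{thlin}. If $u^n\to u$, then $a_{u^n}\to a_u$ almost everywhere along a subsequence. Dominated convergence and Gronwall's inequality then show that $\mathcal F$ has a closed graph. Kakutani's theorem gives $u\in\mathcal F(u)$.

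Repeating this on successive intervals of length $NT$, we find a solution $y$ starting from $y_0$, with controls $u_i\in U$, such that
\begin{equation}\label{track}
\|y(iT)-\tilde y(iT)\|+|u_i-\tilde u_i|_0\le Ke^{-(\rho+1)iT}\|y_0-\tilde y_0\|,\qquad i\ge0.
\end{equation}

{\bf Step 2. The feedback.} Define
$$\mathcal V(y_0)=\inf_{u_i\in U}\ \sum_{i\ge0}e^{\rho iT}\big(\|y(iT)\|+|u_i|_0\big).$$
We have $\mathcal V(0)=0$. By (\ref{track}), $\mathcal V$ is finite and globally Lipschitz, so $\|y\|\le\mathcal V(y)\le K\|y\|$. If $\mathcal S(y,u)$ denotes the state after one sampling interval, then
$$\mathcal V(y)=\|y\|+\inf_{u\in U}\big(|u|_0+e^{\rho T}\mathcal V(\mathcal S(y,u))\big).$$
For $y\ne0$, the inequality $|u|_0+e^{\rho T}\mathcal V(\mathcal S(y,u))<\mathcal V(y)$ therefore defines a nonempty open subset of $U$. Let $F(y)$ be the first term of a fixed dense sequence of $U$ lying in this subset, and let $F(0)=0$. Then $F$ is Borel and $|F(y)|_0\le K\|y\|$. In closed loop, $\mathcal V(y(iT))\le e^{-\rho iT}\mathcal V(y_0)$. The proof ends by noting that $\|y(t)\|\le K(\|y(iT)\|+|u_i|_0)$ on $[iT,(i+1)T]$.
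\end{proof}

\section{An obstruction to global stabilization}
From now on $\Gamma_1=\partial\Omega$. Negative results in this case hold for every smaller $\Gamma_1$.

\subsection{Pathological sampling periods}
\begin{definition}
We call $T$ pathological for $f$ if there are $\psi_0\in L^2(\Omega)\setminus\{0\}$ and $B\ge0$ such that, for all $y_0$ and all controls (\ref{zoh}), the solution of (\ref{eq}) satisfies
$$\langle y(iT),\psi_0\rangle\ge e^{iT}\big(\langle y_0,\psi_0\rangle-B\big),\qquad i=0,1,2,\dots$$
\end{definition}
In this case all solutions starting in the half-space $\langle y_0,\psi_0\rangle>B$ grow exponentially, whatever the control. Our examples have the form
\begin{equation}\label{f}
f(x,y)=(V(x)+1)y+b(x)\big(\sqrt{1+y^2}-1\big),
\end{equation}
with real $V,b\in C^1(\bar\Omega)$. They satisfy $(H_L)$ with $L=1+\sup|V|+\sup|b|$.

\begin{remark}
The function $y_e=0$ is an equilibrium for (\ref{f}), and the nonlinear term is $O(|y|^p)$ for each $p\in[1,2]$. These equations are therefore covered by the local result of \cite{Liu}, for every $T$.
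\end{remark}

\begin{lemma}\label{barrier}
Let $\omega>0$. Let $z\in C^2(\bar\Omega;\R)$ and $w\in C^2(\bar\Omega;\mathbb C)$ satisfy
\begin{equation}\label{bc}
z=w=0,\qquad\partial_nz=\partial_n\Re w\quad\mbox{on }\partial\Omega.
\end{equation}
Put $\psi(t,x)=z-\Re\big((1-\ii\omega)e^{\ii\omega t}w\big)$. Assume that $\psi(0,\cdot)\not\equiv0$ and
\begin{equation}\label{dom}
|\psi_t+\Delta\psi+V\psi|\le b\psi\quad\mbox{in }\R\times\Omega.
\end{equation}
Then every $T>0$ with $\omega T\in2\pi\mathbb N$ is pathological for (\ref{f}).
\end{lemma}
\begin{proof}
We use in (\ref{dual}) the test function
$$\varphi=e^{-t}\psi=-\partial_t\big[e^{-t}\big(z-\Re(e^{\ii\omega t}w)\big)\big].$$
By (\ref{bc}), the normal derivative of the bracket vanishes at all sampling times. Hence $\int_{iT}^{(i+1)T}\partial_n\varphi\,dt=0$, and the control drops out of (\ref{dual}) when $\tau$ is a sampling time. By (\ref{dom}) and $\sqrt{1+y^2}\ge|y|$,
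$$y(\varphi_t+\Delta\varphi)+f(x,y)\varphi\ge e^{-t}b\psi\big(\sqrt{1+y^2}-1-|y|\big)\ge-e^{-t}b\psi.$$
The result follows with $\psi_0=\psi(0,\cdot)$ and $B=\int_0^\infty\!\int_\Omega e^{-t}b\psi$.
\end{proof}
To verify (\ref{dom}), we shall use the identity
\begin{equation}\label{res}
\psi_t+\Delta\psi+V\psi=(\Delta+V)z-\Re\big((1-\ii\omega)e^{\ii\omega t}(\Delta+V+\ii\omega)w\big).
\end{equation}

\subsection{One equation for all large periods}
\begin{theorem}\label{thball}
Let $\Omega$ be the unit ball of $\R^d$, $d\ge2$. There are $V,b\in C^\infty(\bar\Omega)$ and $T_0>0$ such that every $T\ge T_0$ is pathological for (\ref{f}).
\end{theorem}
\begin{proof}
{\bf Step 1. A radial potential.} Let $\phi_n(\sigma)=\sqrt{2/\pi}\sin n\sigma$ and $\kappa>0$. Near $[0,\pi]$ put
$$\Theta=1+\kappa\int_\sigma^\pi\phi_1^2,\qquad q=-2(\log\Theta)''.$$
This is a classical isospectral deformation \cite[Chapter 5]{PT}. Direct differentiation shows that
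$$\sqrt{1+\kappa}\,\frac{\phi_1}{\Theta},\qquad\phi_2-\kappa\frac{\phi_1}{\Theta}\int_\sigma^\pi\phi_1\phi_2$$
are normalized Dirichlet eigenfunctions of $-\partial_\sigma^2+q$ on $(0,\pi)$, with eigenvalues $1$ and $4$. The first is positive, so $1$ is the lowest eigenvalue.

For $a>0$ write $|x|=e^{-a\sigma}$ and set
$$V=|x|^{-2}\big((d/2-1)^2+a^{-2}(4-q(\sigma))\big).$$
If $Y$ is a spherical harmonic of degree $l$, then $|x|^{1-d/2}g(\sigma)Y$ is annihilated by $\Delta+V+\ii\omega$ exactly when
\begin{equation}\label{ode}
g''+\big(4-a^2l(l+d-2)-q+\ii\omega a^2e^{-2a\sigma}\big)g=0.
\end{equation}
Let $a_0^2=3/(d-1)$. For $a=a_0$ and $l=0,1,2$, the number $4-a^2l(l+d-2)$ is respectively $4$, $1$, and less than $1$. So for $(a,\omega)=(a_0,0)$ there are real solutions $g_l^0$, vanishing at $0$, with
$$g_l^0(\pi)=0,\quad (g_l^0)'(\pi)=1\quad(l=0,1),\qquad g_2^0(\pi)=1.$$
The formulas above give $\int_0^\pi(g_0^0)^2=\pi/8$ and $\int_0^\pi(g_1^0)^2=\pi/(2+2\kappa)$. Put $n_l=a_0^2\int_0^\pi e^{-2a_0\sigma}(g_l^0)^2$, and fix $\kappa$ so large that $n_0>2d\,n_1$. For general $(a,\omega)$, let $g_l$ solve (\ref{ode}) with the same Cauchy data at $0$ as $g^0_l$.

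{\bf Step 2. A closed surface on which $\psi$ is positive.} For small $\tau>0$ take $\omega=\tau^2$, and define $a$ by
$$(d-1)(a^2-a_0^2)\int_0^\pi(g_1^0)^2=\Big(1-\frac1{4d}\Big)\tau.$$
Let $\alpha=x_1/|x|$ and $\beta=1-\alpha/2>0$. Consider the surface $\mathcal C=\{\sigma=\pi+\tau\beta\}$. By the Wronskian identity, a perturbation $p(\sigma)$ of the coefficient in (\ref{ode}) changes $g_l(\pi)$, $l=0,1$, by $\int_0^\pi p\,(g_l^0)^2$ to first order. Moreover, $\Re g_l$ is even and $\Im g_l$ is odd in $\omega$. Thus, on $\mathcal C$,
\begin{gather*}
\Re g_0=\tau\beta+O(\tau^2),\qquad\Re g_1=\tau\Big(\beta-1+\frac1{4d}\Big)+O(\tau^2),\\
\Im g_l=\tau^2n_l+O(\tau^3)\ \ (l=0,1),\qquad\Re g_2=1+O(\tau),\quad\Im g_2=O(\tau^2),
\end{gather*}
and $\Re g_0-g_0^0=O(\tau^4)$. Set
$$G=g_0+2d\alpha\,g_1+\tau(d\alpha^2-1)g_2,\qquad z=|x|^{1-d/2}g_0^0,\qquad w=|x|^{1-d/2}(g_0+\ii G).$$
The functions $\alpha$ and $d\alpha^2-1$ are spherical harmonics of degrees $1$ and $2$. Hence $(\Delta+V)z=0$ and $(\Delta+V+\ii\omega)w=0$ for $0\le\sigma\le\pi+2\tau$. Condition (\ref{bc}) holds because the Cauchy data of $G$ are real. Since $\beta(1+2d\alpha)=(2d-\frac12)\alpha-(d\alpha^2-1)$, we have on $\mathcal C$
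$$\Re G=O(\tau^2),\qquad\Im G=\tau^2(n_0+2d\alpha n_1)+O(\tau^3).$$
It follows that, on $\mathcal C$,
$$|x|^{d-2}\big(z^2-(1+\omega^2)|w|^2\big)=2\tau^3\beta\,(n_0+2d\alpha n_1)+O(\tau^4).$$
We fix $\tau$ so small that $z>|1-\ii\omega||w|$ on $\mathcal C$.

{\bf Step 3. Conclusion.} Keep $\tau,a,V,z$ fixed and let $\omega$ vary. By continuity, the last inequality holds on a fixed neighbourhood of $\mathcal C$ for all $\omega$ in a compact interval $I\subset(0,\infty)$ of positive length. Let $\Sigma$ be the closed region enclosed by $\mathcal C$. Extend $V$ smoothly to the ball. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ outside $\Sigma$, whose support meets $\Sigma$ only inside that neighbourhood. Replace $(z,w)$ by $(\chi z+1-\chi,\chi w)$.

Now (\ref{res}) vanishes outside $\Sigma$ and is bounded, and $\psi$ has a positive lower bound near $\Sigma$, uniformly for $\omega\in I$. So (\ref{dom}) holds for all $\omega\in I$ with one function $b$, namely a large multiple of a cutoff equal to $1$ on $\Sigma$. If $T\ge2\pi/|I|$, then $I$ contains a multiple of $2\pi/T$, and Lemma \ref{barrier} applies.
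\end{proof}

\section{Upper bounds for the sampling period}
\begin{theorem}\label{thsharp}
Let $\Omega\subset\R^d$ be any smooth bounded domain, $d\ge2$. For every $T>0$ there are $V\in C^1(\bar\Omega)$ and $b\in C_c^\infty(\Omega)$ such that $T$ is pathological for (\ref{f}), and
$$\sup|f_y|\le C(1+T^{-3/4})\ \mbox{ if }d\ge3,\qquad\sup|f_y|\le C(1+T^{-1})\ \mbox{ if }d=2.$$
\end{theorem}
The proof needs three lemmas. Throughout, $k$ is larger than a constant depending on $\Omega$, and
$$\omega=k^2/2,\qquad\ell=20k^{-1}\log k,\qquad\mbox{so that }e^{k\ell}=k^{20}.$$
We fix $\chi_0\in C_c^\infty((-2,2);[0,1])$ with $\chi_0=1$ on $[-1,1]$.

Let $r=\operatorname{dist}(x,\partial\Omega)$, which is smooth on a collar $\{r\le2r_0\}$. In normal coordinates $(x',r)$ write $dx=J\,dS(x')\,dr$, so that $\Delta r=\partial_r\log J$. Put $h=J^{-1/2}$, and choose a real $V_*\in C^\infty(\bar\Omega)$ equal to $-\Delta h/h$ on $\{r\le r_0\}$. Since $2\partial_rh+h\Delta r=0$, on this set we have, for $g=g(r)$ and any $Z$,
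\begin{equation}\label{liou}
(\Delta+V_*)(hg)=hg'',\qquad[\Delta,g](hZ)=h(g''Z+2g'\partial_rZ).
\end{equation}

\subsection{An approximate stationary solution}
\begin{lemma}\label{quasi}
There are real functions $z_0,V_0$ and positive functions $W,\nu$ in $C^\infty(\bar\Omega)$ with the following properties, where $E=(\Delta+V_0)z_0$.
\begin{itemize}
\item[(a)] $k^{3/4}\le\nu\le Ck$, $|\nabla\nu|\le Ck$, $|V_0|\le C\nu^2$, and $|\nabla^nz_0|+|\nabla^nW|\le C\nu^nW$ for $n=0,1,2$. If $d\ge3$, then $|V_0|\le Ck^{3/2}$.
\item[(b)] On $\{r\le7\ell\}$, $V_0=V_*$, $\nu=k$ and $W=e^{kr}$. On $\{r\le3/k\}$, $z_0=0$.
\item[(c)] $|E|\le Ck^2$ on $\{r\le5\ell\}$, and $|E|\le Ck^{1/2}\nu W$ on $\{r\ge\ell\}$.
\item[(d)] For each $\kappa>0$ there is $\delta>0$ such that, for all large $k$ and all $x_0$ with $r(x_0)\ge4\ell$, the ball $B_0=B(x_0,1/\nu(x_0))$ lies in $\{r>3\ell\}$ and
$$|B_0\cap\{|z_0|\le4\delta W\}|\le\kappa|B_0|.$$
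\end{itemize}
\end{lemma}
\begin{proof}
We may ignore the requirement that $z_0=0$ on $\{r\le3/k\}$. It is achieved at the end by multiplying by $1-\chi_0(kr/3)$, which changes $E$ by $O(k^2)$ on $\{r\le6/k\}$ only. In Steps 1--3 we assume $d\ge3$.

{\bf Step 1. Wave packets.} Choose a smooth real $\Phi$ equal to $r$ on $\{r\le r_0\}$, and a smooth $\lambda$ equal to $0$ on $\{r\le r_0/2\}$ and to $1$ on $\{r\ge r_0\}$. Extend $r$, as a signed distance, and $\Phi,V_*$ smoothly across $\partial\Omega$. Set
$$V_0=V_*+k^{3/2}\lambda^2,\qquad W=e^{k\Phi},\qquad\nu=(k^2|\nabla\Phi|^2+k^{3/2}\lambda^2)^{1/2}.$$
Let $\varepsilon=k^{-1/2}$, and let $\{x_j\}$ be a maximal $\varepsilon$-separated subset of $\bar\Omega$. Choose successively unit vectors $e_j\perp\nabla\Phi(x_j)$ such that
\begin{equation}\label{sep}
|e_j\pm e_{j'}|\ge c\quad\mbox{whenever }0<|x_j-x_{j'}|\le6\varepsilon.
\end{equation}
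This is possible because each point has boundedly many such neighbours, while the admissible vectors contain a great circle when $d\ge3$. Put
$$\zeta_j=k\nabla\Phi(x_j)+\ii\nu(x_j)e_j,\qquad\mathcal E_j=e^{k\Phi(x_j)+\zeta_j\cdot(x-x_j)},\qquad z_0=\Re\sum_ja_j\mathcal E_j.$$
The amplitudes will satisfy
\begin{equation}\label{amp}
\operatorname{supp}a_j\subset B(x_j,2\varepsilon),\quad|\nabla^na_j|\le C_n\varepsilon^{-n},\quad|a_j|\ge\tfrac12\ \mbox{on }B(x_j,\varepsilon).
\end{equation}
On $B(x_j,3\varepsilon)$ we have $cW\le|\mathcal E_j|\le CW$, because $k\varepsilon^2=1$. There also $\nu/\nu(x_j)=1+O(k^{-1/4})$. Moreover $\zeta_j\cdot\zeta_j=-k^{3/2}\lambda(x_j)^2$, so that $V_0+\zeta_j\cdot\zeta_j=O(k)$ on this ball. Hence
\begin{equation}\label{packet}
\mathcal E_j^{-1}(\Delta+V_0)(a_j\mathcal E_j)=2\zeta_j\cdot\nabla a_j+\Delta a_j+(V_0+\zeta_j\cdot\zeta_j)a_j=O(k^{1/2}\nu).
\end{equation}
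The balls have bounded overlap. This gives (a), (b) and the second bound in (c).

{\bf Step 2. The amplitudes.} If $r(x_j)>3\varepsilon$, take $a_j=\chi_0(|x-x_j|/\varepsilon)$. These packets vanish on $\{r\le5\ell\}$. For the others, use the variable $X=(x-x_j)/\varepsilon$, and write $R=r/\varepsilon$ and $\zeta=\zeta_j/k$. Then (\ref{packet}) equals $k^{3/2}\mathcal Pa_j$, where
$$\mathcal P=2\zeta\cdot\nabla_X+\varepsilon\Delta_X+\varepsilon^3V_*.$$
For $|X|\le2$, $R$ and its derivatives are bounded, and $\zeta\cdot\nabla_XR=1+O(\varepsilon)$. Call $\varepsilon^pR^lg$ a term of order $n$ if $p,l\ge0$ are integers with $2p+l\ge n$, and $g$ is supported in $|X|<2$ with all derivatives bounded uniformly in $k,j$. For such a term,
$$\mathcal P\Big(\frac{\varepsilon^pR^{l+1}g}{2(l+1)\zeta\cdot\nabla_XR}\Big)=\varepsilon^pR^lg+\mbox{terms of order }n+1.$$
Indeed, the additional terms contain $\varepsilon^pR^{l+1}$, $\varepsilon^{p+1}R^l$, or $l\varepsilon^{p+1}R^{l-1}$.

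Start from $\chi_0(|X|)$, whose image under $\mathcal P$ has order $0$, and subtract these corrections $400$ times. We obtain $a_j$ such that $\mathcal Pa_j$ is a sum of boundedly many terms of order $400$. On $|X|<1$ the initial residual is $\varepsilon^3V_*$, and all operations are local and linear. Thus $a_j=1+O(\varepsilon^3)$ there, and (\ref{amp}) holds. On $\{0\le r\le5\ell\}$ we have $R\le k^{-1/4}$, so $\mathcal Pa_j=O(k^{-100})$, while $W\le k^{100}$. This proves the first bound in (c).

{\bf Step 3. The set of small values.} The inclusion in (d) holds since $\nu=k$ on $\{r\le r_0/2\}$ and $\nu\ge k^{3/4}$. With $\nu_0=\nu(x_0)$ and $|Y|\le1$,
$$\frac{z_0(x_0+Y/\nu_0)}{W(x_0)}=\Re\sum_{|x_j-x_0|<3\varepsilon}c_je^{\zeta_j\cdot Y/\nu_0}+O(k^{-1/4}),$$
where $c_j=a_j(x_0)\mathcal E_j(x_0)/W(x_0)$. There are boundedly many terms, and $c\le\max|c_j|\le C$. By (\ref{sep}), the exponents $\zeta_j/\nu_0$ and $\bar\zeta_j/\nu_0$ are bounded and uniformly separated from one another.

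These sums therefore lie in a compact subset of $C(\overline{B(0,1)})$, independent of $k$ and $x_0$, which consists of nonzero real analytic functions. For $F$ in this set, $|\{|F|\le t\}|\to0$ uniformly as $t\to0$. Otherwise, a uniform limit of such functions would vanish on a set of positive measure. Since $W\le CW(x_0)$ on $B_0$, (d) follows.

{\bf Step 4. The case $d=2$.} On each boundary component let $\sigma$ be the arclength, and choose $k'=k+O(1)$ such that $e^{\ii k'\sigma}$ is single valued. Conjugate $k^{-2}(\Delta+V_*)$ by $e^{kr+\ii k'\sigma}$ and put $R=kr$. Taylor expansion gives $\partial_R^2+2\partial_R+\sum_{n\ge1}k^{-n}\mathcal P_n$, where the $\mathcal P_n$ are differential operators in $(\sigma,R)$ with coefficients polynomial in $R$ and in $k'-k$. Since $\partial_R^2+2\partial_R$ maps polynomials onto polynomials, we can determine successively the terms of
$$a=1+\sum_{n=1}^{101}k^{-n}a_n(\sigma,R),\qquad a_n\mbox{ polynomial in }R,$$
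so that $(\Delta+V_*)(ae^{kr+\ii k'\sigma})=O(k^2)$ on $\{r\le5\ell\}$. On $\{r\le18\ell\}$, $a-1$ and its first two derivatives in $(\sigma,R)$ are $O(k^{-3/4})$.

Take a smooth $g>0$ with $g(t)=e^{-|t|}$ for $|t|\ge1$. Take a smooth nondecreasing $H$, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. Set
\begin{gather*}
G(r)=e^{8k\ell}g(k(r-8\ell)),\qquad \nu=k,\qquad V_0=V_*+k^2-G''/G,\\
W_1=\chi_0(r/(9\ell))G,\qquad W_2=k^{-1/2}e^{8k\ell}H(k(r-8\ell)),\\
W=W_1+W_2,\qquad z_0=W_1\Re(ae^{\ii k'\sigma})+W_2.
\end{gather*}
On $\{r\le18\ell\}$, $(\Delta+V_0)(Gae^{\ii k'\sigma})=O(k^{5/4})G$. For $r\ge9\ell$, $G\le k^{-19}W$. On the support of $W_2$ we have $V_0=V_*$, and where $H$ varies we have $W\ge ce^{8k\ell}$. These facts give (a)--(c).

Finally, $z_0/W=\gamma\cos k'\sigma+1-\gamma+O(k^{-3/4})$ with $\gamma=\gamma(r)\in[0,1]$. For small $\delta$ and large $k$, the condition $|z_0|\le4\delta W$ forces $\gamma\ge1/3$. For each fixed $r$, it then confines $\cos k'\sigma$ to an interval of length $30\delta$. This occurs on a fraction $O(\sqrt\delta)$ of each period, which proves (d).
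\end{proof}

\subsection{The correction near the nodal set}
Let $\tW=k$ on $\{r\le4\ell\}$ and $\tW=k^{1/2}\nu^{-1}W$ on $\{r\ge5\ell\}$, with $\log\tW$ affine in $r$ in between. Then $\tW\ge k$ on $\{r\le5\ell\}$, and
\begin{equation}\label{weight}
|\nabla\log\tW|\le C\nu\ \mbox{ in }\Omega,\qquad\tW\le k^{1/2}\nu^{-1}W\le k^{-1/4}W\ \mbox{ on }\{r\ge\ell\}.
\end{equation}
For $\delta>0$, Sard's theorem gives an open set $D\subset\Omega$ with smooth boundary such that, within $\Omega$,
$$\{r\le5\ell/2\}\cup\{|z_0|\le3\delta W\}\subset D\subset\{r<3\ell\}\cup\{|z_0|<4\delta W\}.$$
The next lemma adapts the argument of \cite{FK} to this set.

\begin{lemma}\label{thin}
One can fix $\delta=\delta(\Omega)>0$ such that the following holds for large $k$. Let $V\in C^1(\bar\Omega;\R)$ with $|V-V_0|\le1$, let $\varpi\in\{0,\omega\}$, and let $F\in C^1(\bar\Omega;\mathbb C)$ satisfy
$$|F|\le\ell^{-2}\tW\ \mbox{ on }\{r\le4\ell\},\qquad|F|\le\nu^2\tW\ \mbox{ on }\{r>4\ell\}.$$
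Then $(\Delta+V+\ii\varpi)v=F$ in $D$, $v=0$ on $\partial D$, has a unique solution $v\in C^2(\bar D)$, and $|v|\le C\tW$.
\end{lemma}
\begin{proof}
It suffices to prove the bound for a given solution. Applied to multiples of a homogeneous solution it gives uniqueness, and existence then follows from the Fredholm alternative.

Extend $v$ by zero, and let $S=\max|v|/\tW$. By Kato's inequality, in which the term $\ii\varpi$ disappears,
\begin{equation}\label{kato}
\Delta|v|\ge-(|V||v|+|F|)\mathbf 1_D\quad\mbox{in }\mathcal D'(\Omega).
\end{equation}
Across $\partial D$ this follows by considering $(|v|-t)_+$ and letting $t\downarrow0$.

Let $r(x_0)\ge4\ell$, and let $\kappa,\delta,B_0$ be as in Lemma \ref{quasi}(d). On $B_0$, $\nu$ and $\tW$ are comparable to their values at $x_0$, and $|D\cap B_0|\le\kappa|B_0|$. Let $\mathcal G$ be the Green function of $B_0$ with pole $x_0$. H\"older's inequality and scaling give $\int_{D\cap B_0}\mathcal G\le C\kappa^{1/d}\nu(x_0)^{-2}$. By (\ref{kato}) and the mean value inequality,
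$$|v(x_0)|\le\frac1{|B_0|}\int_{B_0}|v|+\int_{D\cap B_0}\mathcal G\,(|V||v|+|F|)\le C(\kappa^{1/d}S+1)\tW(x_0),$$
with $C$ independent of $\kappa$ and $\delta$.

On $\{r\le4\ell\}$ we have $\tW=k$, $|V|\le C$ and $\Delta(16\ell^2-r^2)\le-1$. The maximum principle and (\ref{kato}) give there
$$|v|\le\max_{r=4\ell}|v|+16\ell^2(CS+\ell^{-2})k.$$
Altogether $S\le C(\kappa^{1/d}+\ell^2)S+C$. We fix $\kappa<1$ small, then $\delta$, and take $k$ large.
\end{proof}

\subsection{The boundary layer}
We now show how to meet (\ref{bc}) exactly by changing the real potential near $\partial\Omega$. Let $\theta=\sqrt\omega\,r$, $\Lambda=\{x\in\bar\Omega:\theta\le1\}$ and $\chi=\chi_0(4\theta)$. Primes now denote $\partial_\theta$. Let $\|\cdot\|_{(n)}$ be the $C^{n,1/2}$ norm on $\Lambda$ after dilating $x$ by $\sqrt\omega$. The dilated boundaries and their normal coordinates are smooth uniformly in $k$. Put
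$$\Psi(\theta)=\ii\,\frac{\sin(\sqrt\ii\,\theta)}{\sqrt\ii}=\ii\theta+\frac{\theta^3}6+O(\theta^5),\qquad I(\theta)=\int_0^\theta|\Psi|^2.$$
Then $\Psi''+\ii\Psi=0$, $\Im(\Psi'\bar\Psi)=-I$, and $\Psi\ne0$ for $\theta>0$. By (\ref{liou}),
\begin{equation}\label{carrier}
(\Delta+V_*+\ii\omega)(h\Psi)=0\quad\mbox{on }\{r\le r_0\}.
\end{equation}

\begin{lemma}\label{layer}
To each pair $v\in C^{3,1/2}(\Lambda;\R)$, $v_1\in C^{3,1/2}(\Lambda;\mathbb C)$ vanishing on $\partial\Omega$ one can assign, $\R$-linearly, real functions $m,M$ which vanish for $\theta\ge1/2$ and satisfy
\begin{equation}\label{mM}
\|m\|_{(3)}+\omega^{-1}\|M\|_{(1)}\le C\big(\|v\|_{(3)}+\|v_1\|_{(3)}\big).
\end{equation}
They have the following property. Let $A>\sup|m|$ and $V=V_*-M/(A+m)$. If $(\Delta+V)v=0$ and $(\Delta+V+\ii\omega)v_1=0$ in $\Lambda$, then
$$w=(A+m)h\Psi+\chi v+(1-\chi)v_1$$
solves $(\Delta+V+\ii\omega)w=0$ in $\Lambda$, and the pair $(v,w)$ satisfies (\ref{bc}).
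\end{lemma}
\begin{proof}
Write $v=hZ$ and $v_1=hZ_1$, and define
\begin{gather*}
G=\ii\chi Z+(\chi''+2\chi'\partial_\theta)(Z-Z_1),\qquad m=-\int_\theta^1\frac{\Im(G\bar\Psi)}{2I}\,d\theta,\\
M=\Delta m+2\nabla\log h\cdot\nabla m+\omega\,\frac{2\Psi'm'+G}{\Psi}.
\end{gather*}
The integral is taken along the normal lines. The function $M$ is real, because
$$\Im\big((2\Psi'm'+G)\bar\Psi\big)=-2Im'+\Im(G\bar\Psi)=0.$$
Near $\theta=0$ we have $G=\ii Z$ and $m'=Z\Re\Psi/(2I)$. The quotient $\Re\Psi/I$ is smooth, since both terms vanish exactly to third order. Consequently $m'$ is a sum of expressions $\alpha(\theta)X+\beta(\theta)X'$, with $X\in\{Z,\Re Z_1,\Im Z_1\}$ and fixed $\alpha,\beta\in C^\infty([0,1])$ vanishing for $\theta\ge1/2$. Each contributes
$$\beta X-\int_\theta^1(\alpha-\beta')X\,d\theta$$
to $m$, so no derivative is lost. The function $2\Psi'm'+G$ is of class $C^{2,1/2}$ and vanishes at $\theta=0$. Division by $\Psi$, which has a simple zero, costs one derivative. This proves (\ref{mM}).

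Under the stated assumptions, (\ref{liou}) and (\ref{carrier}) give
\begin{align*}
(\Delta+V+\ii\omega)\big(\chi v+(1-\chi)v_1\big)&=\omega hG,\\
(\Delta+V+\ii\omega)\big((A+m)h\Psi\big)&=h\Psi\big(-M+\Delta m+2\nabla\log h\cdot\nabla m\big)+2\omega h\Psi'm'.
\end{align*}
The two right sides add up to zero. Finally, $w=0$ on $\partial\Omega$, and near $\partial\Omega$ we have $\Re w-v=(A+m)h\Re\Psi=O(\theta^3)$.
\end{proof}

\subsection{Proof of Theorem \ref{thsharp}}
\begin{proof}
Let $\omega$ be the smallest positive multiple of $2\pi/T$ which exceeds a large constant depending on $\Omega$. Then $k^2=2\omega\le C(1+T^{-1})$.

{\bf Step 1. Two Dirichlet problems.} Put $A=k^4$ and $w_0=\chi_1(r/\ell)Ah\Psi$, where $\chi_1$ is a fixed cutoff equal to $1$ on $[0,5]$ and to $0$ on $[6,\infty)$. By (\ref{carrier}), $E_1=(\Delta+V_0+\ii\omega)w_0$ is supported in $\{5\ell\le r\le6\ell\}$. Since $|\Psi|+|\Psi'|\le2e^{\theta/\sqrt2}=2e^{kr/2}$, we have
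\begin{equation}\label{w0}
|w_0|\le Ck^{-6}W\ \mbox{ on }\{r\ge\ell\},\qquad|E_1|\le Ck^{-44}W.
\end{equation}
Let $\mathcal B$ be the complete metric space of real $V\in C^{1,1/2}(\bar\Omega)$ with $V=V_0$ for $\theta\ge1/2$ and $\|V-V_0\|_{(1)}\le1$. For $V\in\mathcal B$, solve
$$(\Delta+V)v=-E,\qquad(\Delta+V+\ii\omega)v_1=-E_1\quad\mbox{in }D,$$
with zero data on $\partial D$. The function $v$ is real. Lemma \ref{thin}, Lemma \ref{quasi}(c) and (\ref{w0}) give
\begin{equation}\label{vv}
|v|\le C\tW,\qquad|v_1|\le Ck^{-6}\tW.
\end{equation}

{\bf Step 2. The choice of $V$.} Both equations are homogeneous on $\{\theta\le2\}\subset\{r\le3/k\}$. After dilation, their coefficients are bounded in $C^{1,1/2}$. The boundary Schauder estimates therefore give
$$\|v\|_{(3)}+\|v_1\|_{(3)}\le Ck.$$
Let $\tilde v,\tilde v_1$ correspond to another $\tilde V\in\mathcal B$. Then $(\Delta+V)(v-\tilde v)=(\tilde V-V)\tilde v$, and similarly for $v_1-\tilde v_1$. The right sides are supported in $\Lambda$, with $\|\cdot\|_{(1)}$ norms at most $Ck\|V-\tilde V\|_{(1)}$. By Lemma \ref{thin} and the Schauder estimates,
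$$\|v-\tilde v\|_{(3)}+\|v_1-\tilde v_1\|_{(3)}\le Ck\|V-\tilde V\|_{(1)}.$$
Let $m,M$ be given by Lemma \ref{layer} and extended by zero. Then $\|m\|_{(3)}\le Ck$ and $\|M\|_{(1)}\le Ck^3$, and the same bounds hold for their Lipschitz constants with respect to $V$. Since $A=k^4$, the map
$$V\longmapsto V_0-\frac{M}{A+m}$$
sends $\mathcal B$ into itself and has Lipschitz constant at most $C/k$. We take $V$ to be its fixed point.

{\bf Step 3. The functions $z$ and $w$.} Set
$$\xi=1-\big(1-\chi_0(r/\ell)\big)\big(1-\chi_0(z_0/(\delta W))\big),\qquad\Sigma=\{r\ge\ell,\ |z_0|\ge\delta W\}.$$
The set $\Sigma$ is compact in $\Omega$, and it is nonempty by Lemma \ref{quasi}(d). We have $\xi=1$ outside $\Sigma$, $\operatorname{supp}\xi\subset\{r\le2\ell\}\cup\{|z_0|\le2\delta W\}$, and $|\nabla^n\xi|\le C\nu^n$ for $n=1,2$. Define the $C^2(\bar\Omega)$ functions
$$z=z_0+\xi v,\qquad w=w_0+\xi v_1+mh\Psi+\chi(v-v_1).$$
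In $\Lambda$, $z=v$ and $w$ is the function of Lemma \ref{layer}. So (\ref{bc}) holds, and (\ref{res}) vanishes in $\Lambda$. Outside $\Lambda$,
\begin{equation}\label{last}
\begin{aligned}
(\Delta+V)z&=(1-\xi)E+[\Delta,\xi]v,\\
(\Delta+V+\ii\omega)w&=(1-\xi)E_1+[\Delta,\xi]v_1.
\end{aligned}
\end{equation}
Hence (\ref{res}) vanishes outside $\Sigma$.

By Lemma \ref{quasi}(a), every point of $\operatorname{supp}\nabla\xi$ is the centre of a ball of radius $c/\nu$ contained in $D$. We apply interior gradient estimates, at scale $1/\nu$ for $v$ and $1/k$ for $v_1$. With (\ref{vv}), they give $|\nabla v|\le C\nu\tW$ and $|\nabla v_1|\le Ck^{-5}\tW$ at such points. By (\ref{weight}), (\ref{w0}) and Lemma \ref{quasi}(c), the two lines of (\ref{last}) are bounded on $\Sigma$ by $Ck^{1/2}\nu W$ and $Ck^{-4}W$, respectively. Since $\nu\le Ck$ and $|1-\ii\omega|\le k^2$, we obtain on $\R\times\Sigma$
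$$|\psi_t+\Delta\psi+V\psi|\le Ck^{3/2}W,\qquad|\psi-z_0|\le Ck^{-1/4}W\le\tfrac12|z_0|.$$

{\bf Step 4. The choice of $b$.} On a neighbourhood of $\Sigma$, $z_0\ne0$ and $\psi(t,\cdot)$ has the sign of $z_0$ for all $t$. On $\Sigma$, $|\psi|\ge\delta W/2$. Take a smooth cutoff $\chi_\Sigma$ with values in $[0,1]$, equal to $1$ on $\Sigma$ and compactly supported in that neighbourhood. For a large constant $C_2=C_2(\Omega)$, the smooth function
$$b=C_2k^{3/2}\chi_\Sigma\operatorname{sgn}z_0$$
satisfies (\ref{dom}). By Lemma \ref{barrier}, $T$ is pathological for (\ref{f}). By Lemma \ref{quasi}(a), $\sup|f_y|\le Ck^{3/2}$ if $d\ge3$, and $\sup|f_y|\le Ck^2$ if $d=2$. As $k^2\le C(1+T^{-1})$, the theorem follows.
\end{proof}

\begin{remark}
Let $C$ be the constant of Theorem \ref{thsharp} and let $L\ge2C$. If $d\ge3$, each $T\ge(2C/L)^{4/3}$ is pathological for some $f$ satisfying $(H_L)$. If $d=2$, this holds for each $T\ge2C/L$. Together with Theorem \ref{thpos} for $\rho=1$, this proves (\ref{main}) and the planar bounds stated after it.
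\end{remark}

\end{document}
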